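\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cp}{\mathrm{cap}}

\begin{document}

\title{\Large Optimizing Constrained Targeting Policies\\ in Few Passes and in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Targeting $I$ customers in $K$ segments with $J$ marketing actions, under volume and similarity constraints, is a very large linear program. Lu, Simester and Zhu showed that a restarted primal-dual method solves it in $O(\log(1/\eps))$ passes over the data. The hidden constant depends on the instance and can be arbitrarily large. Known methods that avoid such a constant pay a factor polynomial in $J$ or $K$. We remove both kinds of factor. Let $U$ bound the dimensions and the magnitudes of the data. For any integer $2\le N\le U/\eps$, our randomized algorithm finds an $\eps$-optimal policy in $O(\log(U/\eps)/\log N)$ passes, with an absolute constant. Its memory and remaining work are polynomial in $J$, $K$, $N$ and the number of digits. We prove that this trade-off between passes, memory and accuracy is optimal once the memory exceeds a fixed polynomial. When each customer receives at most one action and the data fit in memory, the work proportional to $I$ depends on the accuracy only through $\log\log(1/\eps)$, and an exactly optimal policy is found in $\widetilde O(IJ)$ arithmetic operations plus a polynomial in $J$, $K$ and the number of digits. The upper bounds also cover box-constrained linear programs with a bounded number of nonzeros per column.

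\medskip
\noindent\emph{\textbf{Keywords}}: Targeting, linear programming, linear convergence, pass complexity, sampling
\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that personalizes its marketing can rarely treat each customer in isolation. Budgets limit how many offers go to a segment, and fairness rules limit how differently two segments may be treated. These requirements tie millions of individual decisions into one linear program. At this scale the main cost of an algorithm is the number of times it goes through the customer file.

Lu, Simester and Zhu (2023) formulate this program, which they call Individual Personalization with Constraints (IPwC). They solve it with PDLP, a restarted primal-dual hybrid gradient (PDHG) method. Their main guarantee (their Theorem 2) is that $O(\log(1/\eps))$ iterations, each a pass over the data, bring the iterate within distance $\eps$ of an optimal solution.

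That bound hides the reciprocal of a sharpness constant, and the hidden factor can be large on tiny instances. Consider maximizing $x_1+(1-\alpha)x_2$ over $[0,1]^2$ subject to $x_1+x_2\le1$, where $0<\alpha<1$. A PDHG step with primal step size $s$ increases $|x_1-x_2|$ by at most $s\alpha$, and averaging cannot increase its largest value. From the origin, PDLP with this step size therefore needs $\Omega(1/(s\alpha))$ iterations to come within $1/4$ of the optimum $(1,0)$. Near-ties of this kind are to be expected among millions of customers.

We ask how many passes the targeting problem itself requires, and give three results. In each of them $I$, $J$ and $K$ count customers, actions and segments, and $U$ bounds the dimensions and the absolute values of the data.

The first result is an algorithm that divides its bound on the optimality gap by any chosen factor $N$ every two passes. It needs $O(\log(U/\eps)/\log N)$ passes in total. The constant is absolute: it depends neither on the conditioning of the instance nor on $I$, $J$ or $K$. Between passes the algorithm solves auxiliary linear programs whose size is polynomial in $J$, $K$ and $N$, and only polylogarithmic in $I$. If the error is measured by distance, the condition number moves inside the logarithm. If the data and $1/\eps$ are polynomially bounded in $I$, a constant number of passes suffices.

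The second result concerns the case in which each customer receives at most one action, as in the application of Lu, Simester and Zhu. With random access to the data, the average customer has to be reconsidered only $O(\log 2J)$ times during the whole run. The factor $\log(1/\eps)$ that multiplies the size of the data then drops to $\log\log(1/\eps)$. An exactly optimal policy costs $\widetilde O(IJ)$ operations plus the auxiliary programs.

The third result is a lower bound. With $S$ bits of memory, $\Omega(\log(U/\eps)/\log S)$ passes are necessary, already for four actions. This matches the first result.

These are guarantees for a new algorithm, and they do not change the rate of PDLP. The algorithm is randomized. Its auxiliary programs have polynomial size of high degree, so the gain is asymptotic and applies when customers far outnumber segments and actions.

Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:problem} states the problem and the structure we use. Section~\ref{sec:algorithm} presents the algorithm and its guarantees, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

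\section{Related Literature}\label{sec:review}

Our work is related to first-order methods for linear programming, to methods whose rates are free of condition numbers, and to data reduction by sampling. Table~\ref{tab:compare} collects the bounds that are most directly comparable.

\subsection{PDHG and Other First-Order Methods}

Applegate et al.\ (2023) proved linear convergence of restarted PDHG under sharpness, and Lu, Simester and Zhu (2023) extended the proof to two-sided bounds. Other analyses make the constant more explicit. Hinder (2023) treats totally unimodular programs, and Xiong and Freund (2026) use the geometry of level sets. Cole et al.\ (2023) give a first-order method whose rate depends on the constraint matrix through its circuit imbalance. All of these bounds multiply $\log(1/\eps)$ by a condition measure or by a polynomial in the dimensions. In the IPwC problem the matrix contains arbitrary customer-specific weights, so a measure of the matrix alone can still be arbitrarily large.

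\subsection{Methods without Condition Numbers}

Cutting-plane methods (Vaidya 1996), applied to the prices of the $O(JK)$ segment totals, need $\widetilde O(JK\log(1/\eps))$ passes. For programs with $d$ variables and $n$ constraints, the interior-point method of Liu et al.\ (2020) needs $\widetilde O(\sqrt d\log(1/\eps))$ passes. Van den Brand, Song and Weng (2026) give a small-space interior-point method for capacitated flows. Assadi, Karpov and Zhang (2019), building on Clarkson (1995), use $O(dr)$ passes with memory about $n^{1/r}$. They also show that $r$ passes require memory about $n^{1/(2r)}$ when $d=2$. Their lower bound concerns exact solutions and is meaningful for $r\le\log n$. Ours isolates the role of the accuracy and allows polynomially many passes.

The closest bound on total work follows from Dong et al.\ (2022). They minimize a sum of convex functions, the $k$th of which depends on $d_k$ coordinates, with $\widetilde O(\sum_kd_k\log(1/\eps))$ sequential subgradient calls. Split the customers into $O(K)$ blocks, each containing at most $\lceil I/K\rceil$ customers from one segment. This gives $\widetilde O(IJ^2\log(1/\eps))$ work on the customer data, spread over $\widetilde O(JK\log(1/\eps))$ adaptive calls.

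Exact algorithms with linear or near-linear dependence on $I$ are known when the number of coupling constraints is fixed (Zemel 1984; Cslovjecsek et al.\ 2021). They are strongly polynomial, but the factor multiplying $I$ is exponential in that number. For fixed $J$ one can also combine a cutting-plane method with range searching, at the price of an additive term whose exponent grows with $J$. In our bounds both $J$ and $K$ vary, and all exponents are absolute.

\begin{table}[ht]
\centering\small
\caption{Bounds for the IPwC Problem with at Most One Action per Customer}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\hline\hline
Method & Passes & Work on the customer data\\
\hline
Lu, Simester and Zhu (2023) & $O(\mathcal C\log(1/\eps))$ & $O(\mathrm{nnz}\cdot\mathcal C\log(1/\eps))$\\
Cutting planes & $\widetilde O(JK\log(1/\eps))$ & $\widetilde O(IJ\cdot JK\log(1/\eps))$\\
Dong et al.\ (2022) & $\widetilde O(JK\log(1/\eps))$ & $\widetilde O(IJ\cdot J\log(1/\eps))$\\
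Theorem~\ref{thm:passes} & $O(\log(U/\eps)/\log N)$ & $O(IJ\log(U/\eps)/\log N)$\\
Theorem~\ref{thm:time}, exact solution & random access & $O(IJ\log(2J)\log(2JK\log U))$\\
\hline\hline
\end{tabular}

\smallskip
\begin{minipage}{0.95\textwidth}\footnotesize
Notes. $\mathcal C$ is an instance-dependent constant, and $\mathrm{nnz}\ge IJ$ counts the nonzeros of the constraint matrix. The second and third rows are our specializations of general results to the dual problem. Every row after the first has an additional polynomial cost that depends on $I$ only through logarithms.
\end{minipage}
\end{table}

\subsection{Aggregation and Sampling}

Lu and Boutilier (2015) compress marketing assignment problems by re-segmenting customers dynamically. Our algorithm shares the aim of replacing the population by a small adaptive summary, and it borrows several tools.

Sampling terms by their importance is the method of Langberg and Schulman (2010). Soma and Yoshida (2019) bound the importance of a hyperedge through its pairs of vertices, as we do with pairs of actions. Jambulapati et al.\ (2024) reach high accuracy by repeatedly sparsifying a residual problem, under growth and symmetry conditions that our one-sided residuals do not satisfy. Rounding directions after an affine normalization is standard for geometric coresets (Agarwal, Har-Peled and Varadarajan 2004). We normalize polytopes as in Lenstra (1983) and break ties by perturbing profits as in Agrawal, Wang and Ye (2014). Theorem~\ref{thm:time} uses the simplicial partitions of Matou\v{s}ek (1992) and the random redrawing rule of Borodin, Linial and Saks (1992).

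There are two new steps in the upper bounds. We show that the terms too heavy to sample can be replaced by a few linear inequalities (Lemma~\ref{lem:walls}), and that the residual problem changes for few customers over the whole run (Lemma~\ref{lem:revisions}).

\section{Constraints and Problem Setup}\label{sec:problem}

We first state the targeting problem. We then identify the property of its constraints that the algorithm uses, and fix the measures of accuracy and cost.

\subsection{Problem Setup}

The customers are partitioned into segments $S_1,\dots,S_K$. Customer $i$ receives action $j$ with probability $x_i^j$, which earns $p_i^jx_i^j$. The IPwC problem is
\begin{align}
\max_x\ & \sum_{i=1}^I\sum_{j=1}^Jp_i^jx_i^j \label{eq:ipwc}\\
\text{s.t. }& \underline a_k^j\le\sum_{i\in S_k}x_i^j\le\overline a_k^j &&\textbf{(Volume I)}\nonumber\\
& \underline a_k\le\sum_{i\in S_k}\sum_jc_i^jx_i^j\le\overline a_k &&\textbf{(Volume II)}\nonumber\\
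& \frac1{|S_k|}\sum_{i\in S_k}x_i^j\le\frac{\lambda^j_{kk'}}{|S_{k'}|}\sum_{i\in S_{k'}}x_i^j+o^j_{kk'} &&\textbf{(Similarity I)}\nonumber\\
& \frac1{|S_k|}\sum_{i\in S_k}\sum_jd_i^jx_i^j\le\frac{\lambda_{kk'}}{|S_{k'}|}\sum_{i\in S_{k'}}\sum_jd_i^jx_i^j+o_{kk'} &&\textbf{(Similarity II)}\nonumber\\
& x_i\in X_i=\Big\{x_i\in[0,1]^J:\sum_jx_i^j\le M_i\Big\} &&\textbf{(Targeting)}\nonumber
\end{align}
for all $i$, $j$ and $k\ne k'$. Here $0<M_i\le J$, and the other coefficients are arbitrary. Put $M=\max_i\lceil M_i\rceil$ and $X=\prod_iX_i$. Collecting the $L\le K(K+1)(J+1)$ volume and similarity rows gives
\begin{equation}\label{eq:general}
\OPT=\max\{p^Tx:\ Gx\le h,\ x\in X\}.
\end{equation}
We assume that the problem is feasible. We write $g_i^j\in\R^L$ for the column of $x_i^j$, and add a null action $j=0$ with $p_i^0=0$, $g_i^0=0$ and $x_i^0=M_i-\sum_{j\ge1}x_i^j$.

\subsection{Structure of the Constraints}

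\begin{definition}\label{def:local}
Problem~\eqref{eq:general} has \emph{local dimension} $q$ with $m$ \emph{types} if we are given matrices $A_1,\dots,A_m\in\R^{L\times q}$ with the following property. For every customer $i$ and ordered pair $j\neq j'$ in $\{0,\dots,J\}$,
\[
g_i^{j'}-g_i^j=A_\tau a,
\]
where the type $\tau$ and the vector $a\in\R^q$ can be read from the customer's record in $O(1)$ operations. Each type is used for only one ordered pair $(j,j')$.
\end{definition}

The last requirement can be met by duplicating matrices, and it implies $J\le m$.

The IPwC problem has local dimension three. A column for a customer in segment $k$ has the form $g_i^j=b_k^j+c_i^jb_k'+d_i^jb_k''$, where the three vectors do not depend on $i$. Set $b_k^0=0$ and $c_i^0=d_i^0=0$. We can then take
\[
A_{(k,j,j')}=[\,b_k^{j'}-b_k^j,\ b_k',\ b_k''\,],\qquad a=(1,\ c_i^{j'}-c_i^j,\ d_i^{j'}-d_i^j),
\]
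with $m=KJ(J+1)$.

Any program $\max\{p^Tx:Gx\le h,\ 0\le x\le1\}$ with at most $q$ nonzeros per column has local dimension $q$. Treat each variable as a customer with $J=M_i=1$, and use two types for each possible support.

\subsection{Measures of Accuracy and Cost}

At prices $y\in\R^L$, define
\begin{equation}\label{eq:dual}
v_i^j(y)=p_i^j-y^Tg_i^j,\qquad f_i(y)=\max_{x_i\in X_i}v_i(y)^Tx_i=\min_{\mu\ge0}\Big\{M_i\mu+\sum_{j\ge1}(v_i^j(y)-\mu)^+\Big\}.
\end{equation}
A maximizer is a \emph{best response}. We always use the greedy one with a fixed rule for ties, which has at most $M$ nonzero entries among $j\ge1$. The dual function is $D(y)=h^Ty+\sum_if_i(y)$, and $D(y)\ge\OPT$ for $y\ge0$.

\begin{definition}
A pair $(x,y)\in X\times\R^L_+$ is \emph{$\eps$-optimal} if $\|(Gx-h)^+\|_1\le\eps$ and $D(y)-p^Tx\le\eps$.
\end{definition}

Let $U\ge2$ be an integer that bounds $I$, $L$, $m$ and the absolute values of all entries of $p$, $G$, $h$, $A_\tau$ and $a$. All data are rational, with a common denominator of at most $b$ bits. A \emph{pass} reads the customer records once in a fixed order, and the policy is written out during the last pass. An \emph{operation} is an arithmetic operation, a comparison, a rounding to an integer, or the draw of a uniform random integer.

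\section{Algorithm and Theoretical Guarantees}\label{sec:algorithm}

We describe the algorithm here and specify it fully in Appendix~\ref{app:details}. It minimizes $D$ over a large box $Y=[0,R]^L$. Let
\[
D^*=\min_YD,\qquad \Lev(\Delta)=\{y\in Y:D(y)\le D^*+\Delta\},\qquad C=[-1,1]^L,\qquad\kappa=80L^2.
\]
The state of the algorithm is a \emph{frame}, which consists of a center $y^\circ$ and a nonsingular matrix $T$. The frame is \emph{valid at $\Delta$} if
\begin{equation}\label{eq:valid}
y^\circ+TC\subseteq\Lev(\Delta)\qquad\text{and}\qquad\Lev(\Delta/8)\subseteq y^\circ+\kappa TC.
\end{equation}
A valid frame records the shape of the near-optimal prices, however elongated that shape may be. This is why conditioning does not affect the rate.

One phase turns a frame valid at $\Delta$ into a frame valid at $\Delta/N$. Fix a reference policy, such as the best responses at $y^\circ$. Then $D$ is an affine function plus the total regret of the reference policy. A customer's regret comes from \emph{exchanges} of one action for another, and the gain from an exchange is an affine function of the prices.

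Sampling the regrets directly does not work, because a great many exchanges may each become very profitable in a different small part of the frame. We therefore sort exchanges into classes of nearly proportional gains. Bounded local dimension makes the number of classes polynomial. If a class has large total weight, its members would all become profitable together and raise $D$ by much more than $\Delta$. So the class is unprofitable well inside $\Lev(\Delta)$, and one linear inequality can stand for it. The other classes have total weight polynomial in the parameters times $\Delta$, so a sample of polynomial size estimates them to within a small fraction of $\Delta$.

\begin{algorithm}[ht]
\caption{Classify, Sample and Rescale}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: Problem~\eqref{eq:general}, a tolerance $\eps$ and a gain $N$.
\State Perturb the profits slightly, and start from the frame whose cube is $Y$.
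\For{$t=0,\dots,\bar t-1$}
\State \textbf{Pass 1}: compute the weight and one representative of each class of exchanges.
\State Form a polytope $Q$ with one inequality for each heavy class.
\State \textbf{Pass 2}: sample customers in proportion to the weight of their light exchanges.
\State Form the sampled estimate $\widetilde D$ of $D$.
\State Fit a new frame to the near-minimizers of $\widetilde D$ on $Q$.
\EndFor
\State Give each customer without a near-tie a best response at the final center $\hat y$.
\State Allocate the remaining customers by one small linear program, obtaining $\hat x$.
\State \textbf{Output}: $(\hat x,\hat y)$.
\end{algorithmic}
\end{algorithm}

In the next two theorems $q$ is fixed. Implied constants and degrees of polynomials depend only on $q$. For the IPwC problem they are absolute, and $m$ and $L$ are polynomial in $J$ and $K$.

\begin{theorem}\label{thm:passes}
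Let Problem~\eqref{eq:general} have local dimension $q$. For every $\eps\in(0,1)$ and every integer $2\le N\le U/\eps$, Algorithm~\ref{alg:main} returns an $\eps$-optimal pair with probability at least $2/3$ after
\[
O\!\left(\frac{\log(U/\eps)}{\log N}\right)
\]
passes. Each pass spends $O(JM)$ operations per customer, on numbers of $O(b+\log(U/\eps))$ bits. The memory in bits and the cost of all other steps are $\poly(m,L,N,b,\log(U/\eps))$.
\end{theorem}

No uniqueness, nondegeneracy or strict feasibility is assumed. One more pass checks whether the output is $\eps$-optimal, so the algorithm can be repeated until it succeeds. For bounded $M$, a pass takes no more operations than a PDLP iteration, up to a constant. The first part of the next corollary gives the distance guarantee of Lu, Simester and Zhu.

\begin{corollary}\label{cor:main}
Consider the IPwC problem.
\begin{enumerate}
\item[(a)] Each instance has a constant $H\ge1$ such that a successful run with tolerance $\eps/H$ ends within distance $\eps$ of an optimal primal-dual solution. This takes $O(\log(UH/\eps)/\log N)$ passes.
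\item[(b)] If $U/\eps\le I^{O(1)}$ and $b=O(\log I)$, then $O(1)$ passes and $O(IJM)+\poly(J,K)$ operations suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
The optimal pairs are the points of $X\times\R^L_+$ with $Gx\le h$ and $D(y)\le p^Tx$. Since $D$ is a maximum of finitely many affine functions, this is a finite system of linear inequalities. By Hoffman (1952), the distance to the solution set of a feasible system is at most a constant times the largest violation. This proves (a). The same argument covers the multipliers of the Targeting rows, taken to be the minimizers $\mu$ in \eqref{eq:dual}.

For (b), take $N=\lceil I^c\rceil$ with $c>0$ so small that the cost of the other steps is $O(\sqrt I)\,\poly(J,K)$. This is at most $O(I)+\poly(J,K)$.
\end{proof}

With random access, a phase does not need to look at most customers.

\begin{theorem}\label{thm:time}
Let Problem~\eqref{eq:general} have local dimension $q$, let $M_i=1$ for all $i$, and let the data be held in random-access memory. Algorithm~\ref{alg:main} has an implementation that returns an $\eps$-optimal pair with probability at least $2/3$ in
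\[
O\Big(IJ\,\log(2J)\,\log\big(2L\log(U/\eps)\big)\Big)+\poly(m,L,b,\log(U/\eps))
\]
operations. If $p$, $G$ and $h$ are integral and $\eps=(2UL)^{-2L}$, then with probability at least $2/3$ the policy is exactly feasible and optimal. The number of operations is then
\[
O\big(IJ\log(2J)\log(2L\log U)\big)+\poly(m,L,b,\log U).
\]
\end{theorem}

Rational data can be made integral by clearing denominators. The proof keeps the reference policy from phase to phase and revises a customer only when its regret is large. For almost every customer, the actions become uncompetitive in an order determined by the level sets of $D$, and not by the random choices of the phases. A randomly drawn action therefore tends to outlast half of its rivals.

The last theorem shows that with limited memory the number of passes in Theorem~\ref{thm:passes} cannot be reduced.

\begin{theorem}\label{thm:lower}
For all integers $n>t\ge1$ there is a family of feasible IPwC instances with $J=4$, $M_i=1$, $K=2t+3$, $I=K(4n+4)$, $U=n^{O(1)}$ and $b=O(\log n)$ that has the following property. Let $\eps=n^{-10t-13}$. Any algorithm that makes $t$ passes and, with probability at least $2/3$, reports the profit $p^Tx$ of an $\eps$-optimal pair uses $\Omega(n/t^2)-O(\log n)$ bits of memory.
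\end{theorem}

To compare the two bounds, take a large memory size $S\ge t$ and put $n=S^4$. Then $\log(U/\eps)=\Theta(t\log S)$, and more than $t=\Omega(\log(U/\eps)/\log S)$ passes are needed. Conversely, once $S$ exceeds a fixed polynomial in $J$, $K$, $b$ and $\log(U/\eps)$, Theorem~\ref{thm:passes} with $N$ a small power of $S$ uses $O(1+\log(U/\eps)/\log S)$ passes. The hard instances meet this condition when $S$ exceeds a fixed power of $t$.

\section{Conclusion}\label{sec:conclusion}

The instance-dependent factor in the known linear rate is not inherent in constrained targeting. Above a polynomial amount of memory $S$, the worst-case number of passes is $\Theta(1+\log(U/\eps)/\log S)$. With random access and at most one action per customer, an exact solution takes near-linear work on the customer data. Both upper bounds use the same feature of the model: exchanging two actions for one customer moves the constraints within one of a few three-dimensional subspaces.

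Three questions remain. First, we have not tried to make the auxiliary programs small, and a practical method would need far smaller ones. Second, their size is exponential in the local dimension, so our results give no improvement for general dense programs. Third, we do not know whether Theorem~\ref{thm:time} holds with the same cost when customers can receive many actions.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Agarwal, P. K., S. Har-Peled and K. R. Varadarajan (2004). Approximating extent measures of points. \emph{Journal of the ACM} 51.

Agrawal, S., Z. Wang and Y. Ye (2014). A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research} 62.

Applegate, D., O. Hinder, H. Lu and M. Lubin (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming} 201.

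Assadi, S., N. Karpov and Q. Zhang (2019). Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

Borodin, A., N. Linial and M. Saks (1992). An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM} 39.

van den Brand, J., Z. Song and A. Weng (2026). Computing flows in subquadratic space. arXiv:2605.09547.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42.

Cole, R., C. Hertrich, Y. Tao and L. A. V\'egh (2023). A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

Cslovjecsek, J., F. Eisenbrand, C. Hunkenschr\"oder, L. Rohwedder and R. Weismantel (2021). Block-structured integer and linear programming in strongly polynomial and near linear time. \emph{SODA}. arXiv:2002.07745.

Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

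Hinder, O. (2023). Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49.

Jambulapati, A., J. R. Lee, Y. P. Liu and A. Sidford (2024). Sparsifying generalized linear models. \emph{STOC}.

Langberg, M. and L. J. Schulman (2010). Universal $\eps$-approximators for integrals. \emph{SODA}.

Lenstra, H. W. (1983). Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8.

Liu, S. C., Z. Song, H. Zhang, L. Zhang and T. Zhou (2020). Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.

Lu, H., D. Simester and Y. Zhu (2023). Optimizing scalable targeted marketing policies with constraints. arXiv:2312.01035.

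Lu, T. and C. Boutilier (2015). Value-directed compression of large-scale assignment problems. \emph{AAAI}.

Mao, X., G. Yang and J. Zhang (2024). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Matou\v{s}ek, J. (1992). Efficient partition trees. \emph{Discrete \& Computational Geometry} 8.

Soma, T. and Y. Yoshida (2019). Spectral sparsification of hypergraphs. \emph{SODA}.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming} 73.

Xiong, Z. and R. M. Freund (2026). Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097.

Zemel, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Information Processing Letters} 18.

\endgroup

\section*{Appendix}
\setcounter{subsection}{0}\setcounter{equation}{0}
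\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Details of Algorithm~\ref{alg:main}}\label{app:details}

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm or the matrix norm it induces. We may assume that $1/\eps$ is an integer. We may also assume $N\ge L$, since replacing $N$ by $\max\{N,L\}$ preserves all stated bounds. Set
\[
R=\frac{2U^3}{\eps},\qquad\sigma=qL,\qquad\delta=\frac1{8N},\qquad\eta=\frac\delta\kappa,\qquad\zeta=\frac{\eta}{12\sigma\kappa}.
\]
If a step cannot be carried out, or would exceed the stated resource bounds, the algorithm stops and reports failure.

\paragraph{Perturbation.} Put
\[
H_0=10mI^{q+1},\qquad\beta=\frac{\eps}{4(q+1)J^2H_0I^{q+1}},\qquad\gamma=\frac{\beta}{2(q+1)(1+I)^q}.
\]
Draw $\xi_0,\dots,\xi_q$ independently and uniformly from $\{0,\dots,H_0-1\}$, and add $\beta j\sum_{r=0}^q\xi_ri^r$ to $p_i^j$. Only the $\xi_r$ are stored. The total change in $p$ is at most $\eps/4$ in the $\ell_1$ norm. In Appendices~\ref{app:details}--\ref{app:time}, all quantities refer to the perturbed profits unless we say otherwise.

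\paragraph{Schedule.} Let $\Delta_t=4RU^4N^{-t}$, and let $\bar t$ be the least $t$ with $\Delta_t\le\eps\gamma/(10RU^2)$. Then
\begin{equation}\label{eq:phases}
N^{\bar t}=(U/\eps)^{O(1)}.
\end{equation}
The initial frame is $y^\circ=(R/2)\mathbf 1$ and $T=(R/2)\,\mathrm{Id}$, so that $y^\circ+TC=Y$. For $y\in Y$ we have $|D(y)-D(0)|\le\max_{x\in X}|y^T(h-Gx)|\le2RU^4$. Hence this frame is valid at $\Delta_0$.

\paragraph{Reference policy.} Consider the phase with $\Delta=\Delta_t$. We use the coordinates $u$ given by $y=y^\circ+Tu$, and keep the same names for functions and sets. Validity then reads $C\subseteq\Lev(\Delta)$ and $\Lev(\Delta/8)\subseteq\kappa C$. For a reference policy $\bar x\in X$, write
\[
B_i(u)=f_i(u)-v_i(u)^T\bar x_i\ge0,\qquad B=\sum_iB_i,\qquad\bar D=D-B.
\]
The function $\bar D$ is affine. A phase can use any reference policy with
\begin{equation}\label{eq:reference}
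B(0)\le P\Delta,
\end{equation}
where $P\ge0$ is a given integer. For Theorem~\ref{thm:passes} we use the best responses at $y^\circ$ and $P=0$.

\paragraph{Exchanges.} The \emph{room} in action $j$ is $1-\bar x_i^j$ for $j\ge1$, and $M_i-\bar x_i^0$ for $j=0$. For $e=(i,j,j')$ with $j\ne j'$, let $\cp_e$ be the smaller of $\bar x_i^j$ and the room in $j'$. We call $e$ an \emph{exchange} if $\cp_e>0$. Its \emph{gain} is
\[
\ell_e(u)=\cp_e\,\big(v_i^{j'}(u)-v_i^j(u)\big).
\]

If $e$ has type $\tau$, then $\nabla\ell_e$ lies in the column space of $T^TA_\tau$. Among the rows of this matrix, select a basis of the row space with the largest Gram determinant, by trying all sets of at most $q$ rows. Every row is a combination of the selected rows with coefficients in $[-1,1]$, because swapping it into the basis multiplies the Gram determinant by the square of a coefficient.

The \emph{signature} $z_e\in\R^{q+1}$ consists of $\ell_e(0)/(2\sigma\kappa)$ and the selected entries of $\nabla\ell_e$, padded with zeros. The signature is linear in $\ell_e$. Any linear combination $\ell$ of gains of one type, with signature $z$, satisfies
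\begin{equation}\label{eq:signature}
\|\nabla\ell\|_1\le\sigma\|z\|\qquad\text{and}\qquad|\ell(u)|\le3\sigma\kappa\|z\|\quad\text{for }u\in\kappa C.
\end{equation}

\paragraph{Classes.} The \emph{weight} of $e$ is $w_e=\|z_e\|$. Exchanges of weight zero have zero gain and are not classified. The \emph{class} of any other exchange records its type, the position and sign of the first entry of $z_e$ with absolute value $w_e$, and the vector $\lfloor z_e/(\zeta w_e)\rfloor$. There are at most $\mathcal N=2m(q+1)(3/\zeta)^q$ classes. A class contains at most one exchange of each customer, because the type determines $(j,j')$. By \eqref{eq:signature}, two exchanges in one class satisfy
\begin{equation}\label{eq:close}
\left|\frac{\ell_e(u)}{w_e}-\frac{\ell_{e'}(u)}{w_{e'}}\right|\le3\sigma\kappa\zeta=\frac\eta4\qquad\text{for }u\in\kappa C.
\end{equation}

A class and its exchanges are \emph{heavy} if their total weight is at least $\Lambda=4\kappa(P+1)\Delta/\eta$, and \emph{light} otherwise. Choose one representative from each heavy class, and put
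\[
Q=\{u\in\kappa C\cap Y:\ \ell_e(u)\le-\eta w_e/4\text{ for each representative }e\}.
\]

\paragraph{Sample.} Let $W_i$ be the total weight of the light exchanges of customer $i$, and let $W=\sum_iW_i\le\mathcal N\Lambda$. Put
\[
\Gamma=\frac{3\sigma\kappa\mathcal N\Lambda}{\delta\Delta},\qquad\nu=2\Gamma^2\big\lceil L\log_2(2\Gamma)+\log_2(20\bar t)\big\rceil.
\]
The number $\Gamma$ is an integer that does not depend on $\Delta$, and it is $\poly(m,L,N,P+1)$. Draw customers $i_1,\dots,i_\nu$ independently with probabilities $W_i/W$, and set
\[
\widetilde D=\bar D+\frac W\nu\sum_{l=1}^\nu\frac{B_{i_l}}{W_{i_l}},\qquad Z=\Big\{u\in Q:\widetilde D(u)\le\min_Q\widetilde D+4\delta\Delta\Big\}.
\]
If $W=0$, set $\widetilde D=\bar D$. The next frame is computed from $Z$ as in Lemma~\ref{lem:frame} below.

\paragraph{Final allocation.} Let $\hat y$ be the last center, and let $\bar x$ consist of the best responses at $\hat y$. Customer $i$ is \emph{undecided} if it has an exchange $(i,j,j')$ with $v_i^j(\hat y)-v_i^{j'}(\hat y)<\gamma$, and \emph{decided} otherwise. The output $\hat x$ maximizes
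\[
\Phi(x)=p^Tx-R\,\|(Gx-h)^+\|_1
\]
over those $x\in X$ that agree with $\bar x$ on all decided customers.

\subsection{Proof of Theorem~\ref{thm:passes}}\label{app:passes}

We use five lemmas. The first four analyze one phase, and the fifth bounds the number of undecided customers.

\begin{lemma}\label{lem:exchange}
Let $\Theta_i$ be the set of vectors $\theta\ge0$, indexed by the exchanges of customer $i$, with the following property. For every action $j$, the sum of $\cp_e\theta_e$ over exchanges leaving $j$ is at most $\bar x_i^j$, and the sum over exchanges entering $j$ is at most the room in $j$. Then $X_i$ is exactly the set of points obtained from $\bar x_i$ by moving $\cp_e\theta_e$ along each exchange $e$, for $\theta\in\Theta_i$. Consequently
\[
B_i(u)=\max_{\theta\in\Theta_i}\sum_e\theta_e\ell_e(u).
\]
The set $\Theta_i$ lies in the unit cube, contains the unit vectors, and is closed under setting coordinates to zero.
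\end{lemma}

\begin{proof}
Such a move preserves $\sum_{j=0}^Jx_i^j=M_i$ and all bounds, so it stays in $X_i$. Conversely, for $x_i\in X_i$ the total decrease from $\bar x_i$ equals the total increase. Any transport plan from the decreases to the increases uses only exchanges, and it gives a vector $\theta\in\Theta_i$. The last sentence follows from the definition of $\cp_e$.
\end{proof}

In Lemmas~\ref{lem:walls}--\ref{lem:frame} we assume that the frame is valid at $\Delta$ and that \eqref{eq:reference} holds.

\begin{lemma}\label{lem:walls}
(a) Every heavy exchange has nonpositive gain on $Q$. (b) If $u+\eta C\subseteq\kappa C\cap\Lev(\Delta)$, then $u\in Q$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:close}.

For (b), we first bound $B$. We have $\bar D\le D\le D^*+\Delta$ on $C$, and $\bar D(0)\ge D^*-P\Delta$. Hence $\|\nabla\bar D\|_1\le(P+1)\Delta$, and
\begin{equation}\label{eq:Bbound}
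B=D-\bar D\le(\kappa+1)(P+1)\Delta\le\eta\Lambda/2\qquad\text{on }\kappa C\cap\Lev(\Delta).
\end{equation}

Suppose that $u\notin Q$. Since $u\in\kappa C\cap Y$, some representative $e$ has $\hat\ell(u)>-\eta/4$, where $\hat\ell=\ell_e/w_e$. We claim that $\hat\ell(u')>3\eta/4$ for some $u'\in u+\eta C$. If $w_e$ is the absolute value of an entry of $\nabla\ell_e$, move that coordinate of $u$ by $\eta$ in the increasing direction. Otherwise $|\hat\ell(0)|=2\sigma\kappa$, while $|\hat\ell(u)-\hat\ell(0)|\le\sigma\kappa$ by \eqref{eq:signature}. Then $\hat\ell(0)$ must be positive, so $\hat\ell(u)\ge\sigma\kappa$ and $u'=u$ works.

By \eqref{eq:close}, every exchange $e'$ in the class of $e$ has $\ell_{e'}(u')>\eta w_{e'}/2$. These exchanges belong to different customers, and $B_i\ge\ell_{e'}$ for the customer $i$ of $e'$ by Lemma~\ref{lem:exchange}. Since the class is heavy, $B(u')>\eta\Lambda/2$. This contradicts \eqref{eq:Bbound}.
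\end{proof}

\begin{lemma}\label{lem:sample}
With probability at least $1-1/(10\bar t)$, we have $|\widetilde D-D|\le\delta\Delta$ on all of $Q$.
\end{lemma}

\begin{proof}
Let $B_i^\flat(u)=\max_{\theta\in\Theta_i}\sum_{e\text{ light}}\theta_e\ell_e(u)$. By Lemmas~\ref{lem:exchange} and~\ref{lem:walls}(a), $B_i=B_i^\flat$ on $Q$. If $W_i=0$ then $B_i^\flat=0$, which also settles the case $W=0$.

For $W_i>0$, \eqref{eq:signature} shows that $WB_i^\flat/W_i$ takes values in $[0,3\sigma\kappa W]\subseteq[0,\Gamma\delta\Delta]$ on $\kappa C$. It is Lipschitz with constant $\sigma W\le\Gamma\delta\Delta/(3\kappa)$. Its expectation over the draw of $i$ is $\sum_iB_i^\flat$.

Divide $\kappa C$ into $(2\Gamma)^L$ cubes of radius $\kappa/(2\Gamma)$. By Hoeffding's inequality, the sample mean at a given center deviates from its expectation by more than $\delta\Delta/2$ with probability at most $2\exp(-\nu/(2\Gamma^2))$. The sum of these probabilities over all centers is at most $1/(10\bar t)$. Moving from a center to another point of its cube changes the deviation by at most $\delta\Delta/3$.
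\end{proof}

\begin{lemma}\label{lem:frame}
Suppose that $|\widetilde D-D|\le\delta\Delta$ on $Q$. Then a frame $(y^+,T^+)$ valid at $\Delta/N$ can be computed in time polynomial in the encoding length of the old frame, $Q$ and $\widetilde D$. It satisfies $\|(T^+)^{-1}\|\le384L^2N\|T^{-1}\|$, and its entries have a common denominator of size $O(1+L^3N\|T^{-1}\|)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the set $Z$.} Let $u\in\Lev(\delta\Delta)$. Since $\delta\le1/8$, validity gives $u\in\kappa C$. For $s\in[\eta,\delta]$, convexity gives $(1-s)u+sC\subseteq\kappa C\cap\Lev(2\delta\Delta)$. Lemma~\ref{lem:walls}(b) then yields
\begin{equation}\label{eq:inside}
(1-s)u+(s-\eta)C\subseteq Q\cap\Lev(2\delta\Delta).
\end{equation}
In particular $D^*-\delta\Delta\le\min_Q\widetilde D\le D^*+3\delta\Delta$. It follows that
\[
Q\cap\Lev(2\delta\Delta)\subseteq Z\subseteq\Lev(8\delta\Delta)=\Lev(\Delta/N).
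\]
Taking $s=\eta$ in \eqref{eq:inside} shows that $Z$ contains $(1-\eta)\Lev(\delta\Delta)$. Taking $s=\delta$ shows that $Z$ contains a translate of $(\delta/2)C$.

\emph{Step 2: fitting a cube.} We follow Lenstra (1983). By \eqref{eq:dual}, $Z$ is the projection of a pointed polyhedron of polynomial size. We can therefore optimize linear functions over $Z$ in polynomial time, always returning the projection of a vertex. Find $L+1$ affinely independent such points, by repeatedly maximizing and minimizing a nonzero linear function that is constant on the points found so far. Then maximize and minimize each barycentric coordinate over $Z$. If some coordinate exceeds $2$ in absolute value, replace the corresponding point by the optimizer and repeat.

Each replacement more than doubles the volume of the simplex. All the points have encoding length bounded by one polynomial, so the process stops after polynomially many steps. Let $u_0,\dots,u_L$ be the final points, let $\bar u$ be their centroid, and put
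\[
V=\frac{[\,u_1-u_0,\dots,u_L-u_0\,]}{L(L+1)},\qquad\rho=6L^2.
\]
The point $\bar u+Vw$ has barycentric coordinates $\frac1{L+1}+\frac{w_l}{L(L+1)}$ for $l\ge1$, and $\frac1{L+1}-\frac{\sum_lw_l}{L(L+1)}$ for $l=0$. Hence
\[
\bar u+VC\subseteq Z\subseteq\bar u+\rho VC.
\]
The set $\rho VC$ is convex and symmetric and contains a translate of $(\delta/2)C$, so it contains $(\delta/2)C$. Thus $\|V^{-1}\|\le2\rho/\delta$. For $u\in\Lev(\delta\Delta)$ we have $(1-\eta)u\in Z$ and $\eta u\in\delta C\subseteq2\rho VC$. Therefore $\Lev(\delta\Delta)\subseteq\bar u+3\rho VC$.

\emph{Step 3: finite precision.} Return to the coordinates $y$, and put $y_1=y^\circ+T\bar u$ and $T_1=TV$. Round $y_1$ and $T_1/2$ entrywise to multiples of $1/\lceil4L\|T_1^{-1}\|\rceil$, and call the results $y^+$ and $T^+$. Then
\[
\|T_1^{-1}(y^+-y_1)\|\le\tfrac14,\qquad\|T_1^{-1}T^+-\tfrac12\mathrm{Id}\|\le\tfrac14,\qquad\|(T^+)^{-1}T_1\|\le4.
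\]
The first two bounds give $y^++T^+C\subseteq y_1+T_1C\subseteq\Lev(\Delta/N)$. The first and third give $\Lev(\delta\Delta)\subseteq y^++(12\rho+1)T^+C$. Since $\delta\Delta=(\Delta/N)/8$ and $12\rho+1\le\kappa$, the new frame is valid at $\Delta/N$. The remaining claims follow from $\|T_1^{-1}\|\le(2\rho/\delta)\|T^{-1}\|=96L^2N\|T^{-1}\|$.
\end{proof}

\begin{lemma}\label{lem:ties}
With probability at least $9/10$ over the perturbation, the following holds for every $y\in\R^L$ and every type $\tau$, with pair $(j,j')$. At most $q$ of the customers whose pair $(j,j')$ has type $\tau$ satisfy $|v_i^{j'}(y)-v_i^j(y)|<\gamma$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $q+1$ distinct such customers $i_0,\dots,i_q$, with vectors $a_0,\dots,a_q\in\R^q$ as in Definition~\ref{def:local}. Choose $\alpha\in\R^{q+1}$ with $\|\alpha\|=1$ and $\sum_l\alpha_la_l=0$. Then
\begin{equation}\label{eq:cancel}
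\sum_l\alpha_l\big(v_{i_l}^{j'}(y)-v_{i_l}^j(y)\big)=\text{const}+\beta(j'-j)\sum_{r=0}^q\xi_r\mu_r,\qquad\mu_r=\sum_l\alpha_li_l^r,
\end{equation}
where the constant depends on neither $y$ nor $\xi$.

Say $|\alpha_0|=1$. The polynomial $\pi(s)=\prod_{l\ge1}(s-i_l)$ has coefficients of total absolute value at most $(1+I)^q$, and $|\sum_l\alpha_l\pi(i_l)|=|\pi(i_0)|\ge1$. Hence $|\mu_r|\ge(1+I)^{-q}$ for some $r$.

If all $q+1$ differences are smaller than $\gamma$ in absolute value at some $y$, then \eqref{eq:cancel} is smaller than $\beta(1+I)^{-q}/2$ in absolute value. Given the other random numbers, at most one value of $\xi_r$ allows this. So the probability is at most $1/H_0$. A union bound over at most $mI^{q+1}$ choices completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
By Lemmas~\ref{lem:sample}--\ref{lem:ties}, with probability at least $4/5$ all frames are valid and the conclusion of Lemma~\ref{lem:ties} holds. We work on this event and write $\Delta=\Delta_{\bar t}$.

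\emph{Accuracy.} Since $\Phi(x)=\min_{y\in Y}\{p^Tx+y^T(h-Gx)\}$, the minimax theorem gives $\max_X\Phi=D^*$. For any maximizer $x^*$ and any $y\in Y$,
\begin{equation}\label{eq:regret}
\sum_i\big(f_i(y)-v_i(y)^Tx_i^*\big)=D(y)-\big[p^Tx^*+y^T(h-Gx^*)\big]\le D(y)-D^*.
\end{equation}
For a decided customer, represent $x_i^*$ as in Lemma~\ref{lem:exchange}. Its term in \eqref{eq:regret} at $y=\hat y$ is then at least $\gamma\sum_e\cp_e\theta_e\ge(\gamma/2)\|x_i^*-\bar x_i\|_1$. All terms are nonnegative, so
\begin{equation}\label{eq:near}
\sum_{i\text{ decided}}\|x_i^*-\bar x_i\|_1\le2\Delta/\gamma.
\end{equation}
The function $\Phi$ is Lipschitz in the $\ell_1$ norm with constant $2U+RLU\le2RU^2$. Replacing $x_i^*$ by $\bar x_i$ for the decided customers therefore shows that
\[
D(\hat y)-\Phi(\hat x)\le\Delta+4RU^2\Delta/\gamma\le\eps/2.
\]
Removing the perturbation changes each of $D$ and $\Phi$ by at most $\eps/4$. With the original profits we thus have
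\[
D(\hat y)-p^T\hat x+R\|(G\hat x-h)^+\|_1\le\eps.
\]
This bounds the gap. Moreover $p^T\hat x-D(\hat y)\le p^T\hat x-\OPT\le\|p\|_1\le U^3$, so the violation is at most $(1+U^3)/R\le\eps$.

\emph{Passes.} Before a pass we compute $A_\tau^Ty^\circ$ and the selected rows of $T^TA_\tau$ for every type. A best response then costs $O(JM)$ operations. It has at most $(M+1)J$ exchanges, and each is classified in $O(1)$ operations.

The first pass of a phase accumulates the class weights and representatives. It also finds $\bar D$, since $G\bar x$ is determined by $q$ running sums for each type with pair $(0,j)$. Before the second pass we draw and sort $\nu$ uniform positions in $[0,W)$, on the grid given by the common denominator of the weights. The second pass stores the customers whose intervals of cumulative weight contain these positions.

One further pass stores the undecided customers and sums the contributions of the others. An exchange from a best response has $v_i^j(\hat y)\ge v_i^{j'}(\hat y)$, so Lemma~\ref{lem:ties} shows that at most $qm$ customers are undecided. A last pass writes $\hat x$ and computes its profit. The total is $2\bar t+2$ passes, which is $O(\log(U/\eps)/\log N)$ by \eqref{eq:phases}.

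\emph{Sizes.} The inner cube of each frame lies in $Y$, so the entries of the frame are at most $R$ in absolute value. Since $N\ge\max\{2,L\}$, Lemma~\ref{lem:frame} and \eqref{eq:phases} give $\|T^{-1}\|\le N^{O(\bar t)}=(U/\eps)^{O(1)}$ throughout. Hence the entries of a frame and their common denominator have $O(\log(U/\eps))$ bits. The values and weights in a pass then have a common denominator, and all numbers have $O(b+\log(U/\eps))$ bits.

The algorithm stores $\mathcal N$ class records and at most $\max\{\nu,qm\}$ customers. Its other steps are polynomial-time computations on these data, repeated $\bar t$ times. This gives the stated bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

Take $N=\max\{2,L\}$, so that $\bar t=O(\log(U/\eps))$. We change only the reference policy and the way the two passes of a phase are carried out.

Since $M_i=1$, we have $f_i=\max_{0\le j\le J}v_i^j$. The \emph{regret} of action $j$ is the nonnegative convex function $r_i^j=f_i-v_i^j$. Set
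\[
\Pi=2L(J+1)\bar t^{\,2},\qquad\chi_t=\Pi\Delta_t/I,\qquad P=33\kappa L\Pi.
\]

Each customer has a list of actions, initially $\{0,\dots,J\}$. It \emph{holds} one action, initially drawn uniformly from the list. The held actions form the reference policy, so each customer has $J$ exchanges, all with $\cp_e=1$.

At the start of phase $t$ we \emph{revise} every customer whose held action has regret above $33\kappa L\chi_t$ at $y^\circ$. A revision permanently removes from the list all actions with regret above $\chi_t$ at $y^\circ$. It then draws a new held action uniformly from the list, or takes a best response if the list is empty. After the revisions $B(0)\le33\kappa L\chi_tI=P\Delta_t$, so \eqref{eq:reference} holds.

\begin{lemma}\label{lem:revisions}
The expected number of revisions made before the first invalid frame, or in the whole run if all frames are valid, is $O(I\log2J)$.
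\end{lemma}

\begin{proof}
Condition on the perturbation. Fix a maximizer $x^*$ of $\Phi$ and a minimizer $y^*$ of $D$ on $Y$. For each customer choose $j^*=j^*(i)\in\{0,\dots,J\}$ to which $x_i^*$ gives probability at least $1/(J+1)$. By \eqref{eq:regret},
\begin{equation}\label{eq:star}
\sum_ir_i^{j^*}(y)\le(J+1)(D(y)-D^*)\qquad\text{for }y\in Y.
\end{equation}

We consider only phases before the first invalid frame. Call customer $i$ \emph{regular} in phase $t$ if $r_i^{j^*}\le\chi_t$ at the $2L$ signed unit vectors in the coordinates $u$. By convexity the same bound then holds at $u=0$. These $2L$ points lie in $\Lev(\Delta_t)$. By \eqref{eq:star}, at most $2L(J+1)\Delta_t/\chi_t=I/\bar t^{\,2}$ customers are irregular in a given phase. So at most $I/\bar t$ customers are ever irregular, and they account for at most $I$ revisions.

Consider the affine functions
\[
\varphi_i^j=v_i^{j^*}-v_i^j=r_i^j-r_i^{j^*}.
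\]
By \eqref{eq:star}, $r_i^{j^*}(y^*)=0$, so $\varphi_i^j(y^*)\ge0$. Define the \emph{expiry} $t_i^j$ as the first $t\ge0$ with
\[
\max_{\Lev(\Delta_t)}\varphi_i^j>32\kappa L\chi_t,
\]
and as $\infty$ if there is none. The expiries do not depend on the frames or on the draws. For a customer that is regular in phase $t$, we show two implications.

\emph{(i) If $r_i^j(y^\circ)>33\kappa L\chi_t$, then $t_i^j\le t$.} Indeed $\varphi_i^j(y^\circ)>32\kappa L\chi_t$, and $y^\circ\in\Lev(\Delta_t)$.

\emph{(ii) If $t_i^j\le t$, then $r_i^j(y^\circ)>\chi_t$.} Let $y$ attain the maximum in the definition of $t'=t_i^j$, and put $s=\Delta_t/(8\Delta_{t'})$. The point $y^*+s(y-y^*)$ lies in $\Lev(\Delta_t/8)$, and hence in the outer cube $\kappa C$. At this point
\[
\varphi_i^j\ge s\,\varphi_i^j(y)>4\kappa L\chi_t.
\]
Suppose that $r_i^j(y^\circ)\le\chi_t$. Then $\varphi_i^j\le\chi_t$ at $u=0$, while regularity gives $\varphi_i^j\ge-\chi_t$ at the signed unit vectors. Every partial derivative of $\varphi_i^j$ is thus at most $2\chi_t$ in absolute value. Hence $\varphi_i^j\le(1+2\kappa L)\chi_t$ on $\kappa C$, which is a contradiction.

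Now follow one customer for as long as it has been regular in every phase. The action $j^*$ is never removed, so the list is nonempty. By (i) and (ii), a revision removes every listed action that expires no later than the held action.

Call a draw \emph{lucky} if at least half of the list expires no later than the action drawn. Given the past, each draw is lucky with probability at least $1/2$. The revision that follows a lucky draw at least halves the list, so this period contains at most $\log_2(J+1)+1$ lucky draws. Whether a draw belongs to the period is determined before it is made. The expected number of draws in the period is therefore at most $2\log_2(J+1)+2$. Summing over customers proves the lemma.
\end{proof}

To avoid reading the customers that are not revised, we use the following form of the partition theorem of Matou\v{s}ek (1992).

\begin{quote}
Fix $d\ge2$. Given $s^2$ distinct points in $\R^d$, with $s\ge2$, one can in $O(s^2\log s)$ operations partition them into at most $s$ groups of fewer than $2s$ points, and enclose each group in a relatively open simplex, so that every hyperplane crosses $O(s^{1-1/d})$ of the simplices. A hyperplane \emph{crosses} a simplex if it meets it without containing it.
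\end{quote}

\begin{lemma}\label{lem:structure}
If $n_0$ exchanges are created in total, all phases can be carried out in
\[
O\big(n_0\log(2L\bar t)\big)+\poly(m,L,b,\log(U/\eps))
\]
operations.
\end{lemma}

\begin{proof}
Represent the exchange $e=(i,j,j')$ by the point
\[
\omega_e=(p_i^{j'}-p_i^j,\ a,\ \text{a serial number})\in\R^d,\qquad d=q+2.
\]
These points are distinct and do not depend on the phase. For a given type and phase, $z_e$ and $\ell_e(0)$ are linear functions of $\omega_e$. The class of $e$ is determined by the signs, in $\{-,0,+\}$, of the forms
\[
z_{e,l}-k\zeta z_{e,l'}\qquad(0\le l,l'\le q,\ \ k\in\mathbb Z,\ \ |k|\le1/\zeta).
\]
Within a class, $w_e$ is a fixed linear function of $\omega_e$. A customer must be revised exactly when $\ell_e(0)-33\kappa L\chi_t>0$ for one of its exchanges. Thus each type and phase involves $n_1=O(1/\zeta)=\poly(L)$ hyperplanes.

Put $s=(n_1\bar t)^d$. For each type, new points enter a buffer. When the buffer has $s^2$ points, we partition them by Matou\v{s}ek's theorem and start a new buffer. Each group is stored in a balanced binary tree whose nodes record the number and the vector sum of the undeleted points below them. A revision deletes $J$ points and inserts $J$ points. Each insertion or deletion costs $O(\log s)$ amortized operations. The sums that determine $\bar D$ are updated in $O(1)$ operations per revision.

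To process a phase, test each of the at most $n_0/s$ simplices against the $n_1$ hyperplanes of its type. The groups with a crossed simplex contain $O(n_1n_0s^{-1/d})=O(n_0/\bar t)$ points. We examine these points individually, together with the at most $ms^2$ buffered points. On any other group all the signs are constant. Its tree gives a representative, the class and the total weight, and it supports a draw proportional to weight, all in $O(\log s)$ operations.

We do this twice per phase. The first round lists the exchanges that trigger revisions, and the cost of listing them is charged to their deletion. The second round, after the revisions, computes the class weights and draws $\nu$ light exchanges in proportion to their weights. The customer of such an exchange is distributed according to $W_i/W$, and its $W_i$ is computed directly from its $J$ exchanges.

Over $\bar t$ phases the cost is $O(n_0\log s)$ plus a polynomial in $m$, $s$, $\nu$, $\mathcal N$ and $\bar t$, plus the cost of Lemma~\ref{lem:frame}. Since $P=\poly(m,L,\bar t)$ and $\log s=O(\log(2L\bar t))$, the claim follows.
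\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Stop the algorithm if the number of revisions exceeds ten times the bound of Lemma~\ref{lem:revisions}. Then $n_0=O(IJ\log2J)$, and Lemma~\ref{lem:structure} gives the operation count. The final allocation adds two passes, each of cost $O(IJ)$.

Lemmas~\ref{lem:walls}--\ref{lem:frame} apply because \eqref{eq:reference} holds. There are three ways to fail: a bad perturbation, a bad sample, and too many revisions while all frames are valid. Each has probability at most $1/10$, the last by Markov's inequality. Otherwise the output is $\eps$-optimal, exactly as in the proof of Theorem~\ref{thm:passes}.

Now let the original $p$, $G$ and $h$ be integral. Put $E=(2UL)^L$ and $\eps=E^{-2}$. Maximizing $\Phi$ is the linear program
\[
\max\Big\{p^Tx-R\,\mathbf 1^Ts^-:\ Gx+s^+-s^-=h,\ \ \sum_{j=0}^Jx_i^j=1\ \text{ for all }i,\ \ x,s^+,s^-\ge0\Big\}.
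\]
A basis contains a column of every customer. Subtracting that column from the customer's other basic columns reduces the basis determinant to an $L\times L$ integer determinant with entries at most $2U$ in absolute value. So the coordinates of each vertex have a common denominator at most $E$.

Apply the same reduction to an optimal basis of the original problem, which has no $s^-$. Its prices solve an $L\times L$ integer system whose coefficients and right-hand sides are at most $2U$ in absolute value. By Cramer's rule they are at most $E<R$. Hence, with the original profits, $p^Tx\le\OPT+E\|(Gx-h)^+\|_1$ on $X$. The maximizers of the unperturbed $\Phi$ are therefore exactly the optimal policies.

Since $R$ is an integer, two vertices with different unperturbed values differ in value by at least $E^{-2}=\eps$. The perturbation changes each value by at most $\eps/4$. So every optimal vertex of the perturbed program is optimal for the unperturbed one. The optimal face is bounded, and hence every maximizer of the perturbed $\Phi$ is an optimal policy.

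Finally, apply \eqref{eq:near} to an optimal vertex $x^*$ of the perturbed program. The right side is less than $1/E$, and $\bar x$ is integral. Thus $x_i^*=\bar x_i$ for every decided customer. It follows that $\hat x$ maximizes the perturbed $\Phi$ over all of $X$, and so it is an optimal policy. The operation count follows from $\log(U/\eps)=O(L\log U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In $k$-step pointer chasing, Alice and Bob each hold a map from $\{1,\dots,n\}$ to itself. Starting from $a_0=1$, they apply Alice's map at odd steps and Bob's map at even steps, and they must output the parity of the $k$th pointer. Every randomized protocol with $k-1$ rounds in which Alice speaks first, and which errs with probability at most $1/3$, communicates $\Omega(n/k+k)$ bits (Mao, Yang and Zhang 2024, Corollary 1.3).

Put $k=2t+1$, so that $\eps=n^{-5k-8}$. Let $F_s$ be the map used at step $s$, with $F_k$ reduced modulo $2$, and let $a_s=F_s(a_{s-1})$. The answer is $a_k\in\{0,1\}$.

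Consider the following system in real unknowns $y=(\alpha,\lambda,\mu)$, where $r\in\{1,2\}$, $1\le s\le k$ and $a\in\{1,\dots,n\}$:
\begin{align}
&\alpha_{0,r}=1,\label{eq:start}\\
&\lambda_s=\alpha_{s-1,1},\qquad\mu_s=\alpha_{s-1,2},\qquad|\alpha_{s,r}-F_s(a)^r|\le n^2(a^2-2a\lambda_s+\mu_s),\label{eq:step}\\
&\alpha_{k,1}\le0.\label{eq:end}
\end{align}
Write each equation and each absolute-value bound as two linear inequalities. Let $V(y)$ be the sum of the violations of all these inequalities.

\begin{lemma}\label{lem:gap}
If $a_k=0$, then $V(y)=0$ for some $y$ with $\|y\|\le n^2$. If $a_k=1$, then $V(y)\ge n^{-5k}/2$ for all $y$.
\end{lemma}

\begin{proof}
If $a_k=0$, take $\alpha_{s,r}=a_s^r$, $\lambda_s=a_{s-1}$ and $\mu_s=a_{s-1}^2$. The right side of the absolute-value bound becomes $n^2(a-a_{s-1})^2$. The left side is zero when $a=a_{s-1}$, and it is always at most $n^2$. So all inequalities hold.

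If $a_k=1$, fix $y$ and put $V=V(y)$ and $e_s=\max_r|\alpha_{s,r}-a_s^r|$. Then $e_0\le V$. Both $|\lambda_s-a_{s-1}|$ and $|\mu_s-a_{s-1}^2|$ are at most $e_{s-1}+V$. The bound with $a=a_{s-1}$ therefore gives
\[
e_s\le n^2(2n+1)(e_{s-1}+V)+V.
\]
Since $n\ge2$, this implies $e_s+V\le n^5(e_{s-1}+V)$. By \eqref{eq:end}, $1-e_k\le\alpha_{k,1}\le V$. Hence $1\le e_k+V\le2Vn^{5k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Constraints.} Use segments $0,\dots,k+1$, each with $4n+4$ customers, and set $c=d=0$ in segments $0$ and $k+1$. Let $j(s,r)=r$ for even $s$, and $j(s,r)=r+2$ for odd $s$. We impose three kinds of equations, whose right-hand sides are specified below.
\begin{itemize}
\item For $0\le s\le k$ and $r\in\{1,2\}$, two Similarity I rows fix $\sum_{i\in S_s}x_i^{j(s,r)}-\sum_{i\in S_{s+1}}x_i^{j(s,r)}$. The price of this equation is $\alpha_{s,r}$.
\item For $1\le s\le k$, the Volume II rows fix $\sum_{i\in S_s}\sum_jc_i^jx_i^j$. The price is $\lambda_s$.
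\item For $1\le s\le k$, the two Similarity II rows between segments $s$ and $0$ fix $\sum_{i\in S_s}\sum_jd_i^jx_i^j$. The price is $\mu_s$.
\end{itemize}
All ratio parameters in the similarity rows equal $1$. The other bounds are made loose enough to hold on all of $X$. Write the equations as $Gx=h$, with free prices $y$. For a customer in segment $s$, the value $y^Tg$ of a column is
\[
\alpha_{s,r}+c\lambda_s+d\mu_s\ \text{ for action }j(s,r),\qquad-\alpha_{s-1,r}+c\lambda_s+d\mu_s\ \text{ for action }j(s-1,r),
\]
where prices that are not defined are read as zero.

\emph{Customers.} Each inequality in \eqref{eq:start}--\eqref{eq:end} can be written as $y^Tg\ge\pi$ or $y^Tg\le\pi$ for one of these columns $g$. We use segment $0$ for \eqref{eq:start}, segment $s$ for the $4n+4$ inequalities in \eqref{eq:step}, and segment $k+1$ for \eqref{eq:end}. The two end segments are filled by repeating their inequalities, which does not affect Lemma~\ref{lem:gap}.

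Create one customer for each inequality. One of its actions has column $g$ and profit $\pi$. Its other three actions have $c=d=0$ and profit $-n^2$. Let $h$ be the sum of the columns $g$, and $\pi_0$ the sum of the profits $\pi$, over the inequalities of the form $y^Tg\le\pi$. Giving exactly those customers their designated actions is feasible. Only the profits depend on the two maps, and each customer depends on at most one of them. All data are $n^{O(1)}$ in absolute value, with common denominator $4n+4$.

\emph{Optimal value.} Since $y^Tg+(\pi-y^Tg)^+=\pi+(y^Tg-\pi)^+$, the dual function satisfies
\[
D(y)\ge\pi_0+V(y),\qquad\text{with equality when }\|y\|\le n^2.
\]
Let $x$ be the policy in an $\eps$-optimal pair. If $a_k=1$, duality and Lemma~\ref{lem:gap} give
\[
p^Tx\ge\OPT-\eps\ge\pi_0+n^{-5k}/2-\eps>\pi_0+n^{-5k}/4.
\]
If $a_k=0$, use the point $y$ from Lemma~\ref{lem:gap}. The similarity rows in \eqref{eq:ipwc} are divided by the segment size, so $\|Gx-h\|_1\le(4n+4)\eps$. Therefore
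\[
p^Tx\le D(y)+y^T(Gx-h)\le\pi_0+n^2(4n+4)\eps<\pi_0+n^{-5k}/4.
\]
The reported profit and $\pi_0$ thus determine $a_k$.

\emph{Simulation.} Place the customers that depend on Alice's map first in the stream. The players simulate $t$ passes by exchanging the memory contents $2t-1$ times, starting with Alice. She adds her part of $\pi_0$ to her first message, using $O(\log n)$ bits, and Bob announces the answer at the end. With $S$ bits of memory, this protocol has $2t=k-1$ rounds and communicates at most $2tS+O(\log n)$ bits. The pointer-chasing bound gives $S\ge\Omega(n/t^2)-O(\log n)$.
\end{proof}

\end{document}
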